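\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\relu}{\operatorname{ReLU}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ini}{in}
\title{ReLU bisectors of nearly optimal width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Musin proved that $k$ nonatomic measures, or $k$ even classes of distinct
points, can be bisected by the sign of a one-hidden-layer ReLU function
of width at most $k$. We study how the necessary width depends on the
dimension. For compactly supported measures in $\R^d$ that vanish on
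hyperplanes, it lies between $k/(d+1)$ and $2k/(d+1)+1$. In high
dimension we remove the factor two. For each fixed odd $m$, the largest
number of measures that can always be bisected with width $m$ is
$md+O(\log d)$. For large $d$ and $k\le d\log_2d$, the optimal width is
less than $k/(d+1)+3$. The same widths give strict bisections of generic
finite samples, and balanced trees of any depth.
\end{abstract}

\section{Introduction}

\subsection{Simultaneous bisection by a hidden layer}

Consider a sample in $\R^d$ consisting of nonempty classes
$X_1,\ldots,X_k$ of even size. A function \emph{strictly bisects} the
sample if it is positive on half of each class and negative on the other
half. It \emph{bisects} a measure if the set where it is positive and
the set where it is negative both carry half of the measure. The
ham-sandwich theorem provides an affine bisector for $d$ absolutely
continuous measures~\cite{Matousek}. For more measures one can use a
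\emph{network of width $m$}, by which we mean a function
\[
 g(x)=c+\sum_{j=1}^m a_j\relu(\ell_j(x)),\qquad \relu(t)=\max\{t,0\},
\]
with real $c,a_j$ and affine $\ell_j$. Musin uses such functions as cuts
in classification trees and proves the following
result~\cite[Theorem~2.4]{Musin}.

\begin{theorem}[Musin]\label{thm:musin}
Any $k$ finite nonzero measures with a common atomless linear projection
are bisected by a network of width $k$. The same width strictly bisects
any sample of distinct points with $k$ even classes.
\end{theorem}

His proof projects the data to a line and uses the bisection principle
of Hobby and Rice~\cite{HobbyRice}. For collinear data little more is
possible: $k$ separated pairs require $k$ sign changes, while a network
of width $m$ has at most $m+1$ along a line. Our question is how much is
saved when the data use all $d$ dimensions.

Call a finite nonzero Borel measure a \emph{mass} if it has bounded
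support and vanishes on every hyperplane. Let $W(k,d)$ be the least width
that suffices to bisect any $k$ masses in $\R^d$ simultaneously. Let
$K(m,d)$ be the largest $k$ with $W(k,d)\le m$.
Theorem~\ref{thm:musin} gives $W(k,d)\le k$.

\subsection{Partitions by several hyperplanes}

Hubard and Sober\'on~\cite{HubardSoberon} bisect $d+m-1$ measures by $m$
parallel hyperplanes when the Stirling number $S(d+m-1,m)$ is odd.
Musin's construction realizes such a partition with width $m$, so the
gain from the dimension is additive. Multiplicative gains are known for
other families. Hubard and Karasev~\cite{HubardKarasev} bisect $md$
measures by the sign of a \emph{product} of $m$ affine functions when
$d$ is a power of two; see~\cite{BBKK} for an extension.
Blagojevi\'c and Sober\'on~\cite{BlagojevicSoberon} bisect $s(d+1)-1$
measures by cutting each of $s$ parallel slabs with its own hyperplane.
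These results do not supply networks. Bubeck, Eldan, Lee and
Mikulincer~\cite{BELM} fit arbitrary labels on $N$ points in general
position with width $4\lceil N/d\rceil$, a bound that grows with the
sample.

\subsection{Results and scope of the paper}

We prove that, for all $k$ and $d$,
\begin{equation}\label{eq:all}
 \frac{k}{d+1}\le W(k,d)\le
 w(k,d):=\Bigl\lfloor\frac{k}{d+1}\Bigr\rfloor
        +\Bigl\lceil\frac{k}{d+1}\Bigr\rceil .
\end{equation}
Musin's bound is the value $w(k,1)=k$. Our main result,
Theorem~\ref{thm:main}, is that for odd $m=2s-1\ge3$,
\begin{equation}\label{eq:main}
 m(d+1)-12s^22^s\log_2(2d)\le K(m,d)\le m(d+1).
\end{equation}
Thus in high dimension almost every parameter of the network pays for
one measure. In dimensions just above a power of two,
Theorem~\ref{thm:mod2} gives the same leading term for a much longer
range of widths.

The obstacle to a direct Borsuk--Ulam argument is that a network can
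vanish on an open set. The measure of its positive region may then jump
when the parameters move. We avoid this in two ways. For
\eqref{eq:all} we combine the slab partitions
of~\cite{BlagojevicSoberon} with differences of two nearly equal units,
the derivative neurons of~\cite{BELM}. For \eqref{eq:main} we let the
walls of the slabs rotate independently and require certain coefficient
vectors to be orthogonal. Treating orthogonality as an extra equivariant
equation is a familiar device; see~\cite{CCFH}. We then detect an Euler
class in Morava $E$-theory. The precedent for this step is the work of
Astey~\cite{Astey} and Davis~\cite{Davis}, in which Brown--Peterson
Euler classes give nonimmersions of projective spaces within a logarithm
of the Whitney bound.

Section~\ref{sec:bisectors} proves these bounds and their finite
versions. Section~\ref{sec:further} derives exact values of $W(k,d)$,
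constructs balanced trees, and lists the cases that remain open.

\section{Narrow networks as common bisectors}\label{sec:bisectors}

\subsection{Finite samples and a lower bound for the width}

We use the standard facts on projections and dimensions of semialgebraic
sets~\cite[Chapter~2]{BCR}.

\begin{proposition}[Counting parameters]\label{prop:count}
If $k>m(d+1)$, there are $k$ open balls in $\R^d$ such that no network of
width $m$ takes both signs in every ball. Hence $K(m,d)\le m(d+1)$, and
no sample with one class in each ball has a strict bisector of width $m$.
\end{proposition}

\begin{proof}
By positive homogeneity, every network has the same signs as one with
$c\in\{-1,0,1\}$ and $a_j=\pm1$. These networks $g_\theta$ form a
semialgebraic family with a parameter set of dimension $m(d+1)$. The
boundary $B_\theta$ of $\{g_\theta>0\}$ has dimension at most $d-1$. The
set of $(\theta,p_1,\ldots,p_k)$ with all $p_i\in B_\theta$ therefore has
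dimension at most $m(d+1)+k(d-1)<kd$. Its projection to $(\R^d)^k$ is
nowhere dense and misses a product of open balls. Finally, any ball in
which $g_\theta$ takes both signs meets $B_\theta$.
\end{proof}

To pass from measures to samples, we spread each observation over a ball.

\begin{lemma}[Rounding]\label{lem:round}
Assign an open ball $U_x$ to each observation $x$ of a sample with even
classes. Let $\mu_i$ be the sum of the uniform probability measures on
the balls $U_x$, $x\in X_i$. If a Borel function $h$ bisects every
$\mu_i$, then each $x$ can be replaced by a point of $U_x$ so that $h$
strictly bisects the new sample.
\end{lemma}

\begin{proof}
Let $f_x$ be the fraction of $U_x$ on which $h>0$. Then $h<0$ on the
fraction $1-f_x$, and $\sum_{x\in X_i}f_x=|X_i|/2$. Hence we can select
half of $X_i$ so as to include all $x$ with $f_x=1$ and none with
$f_x=0$. Take a positive point in each selected ball and a negative
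point in each other ball.
\end{proof}

\begin{proposition}[Generic samples]\label{prop:generic}
Let $m\ge W(k,d)$ and fix $k$ even class sizes. The samples with no
strict bisector of width $m$ lie in the zero set of a nonzero polynomial
in the coordinates of the observations.
\end{proposition}

\begin{proof}
These samples form a semialgebraic set. By Lemma~\ref{lem:round} it
contains no product of open balls. A semialgebraic set with empty
interior lies in a proper algebraic subset.
\end{proof}

Every upper bound for $W(k,d)$ thus gives a strict bisector almost surely
when the sample has a joint density.

\subsection{Parallel walls}

Give the space of affine functions the Euclidean inner product of their
coefficient vectors. Both of our constructions use
\begin{equation}\label{eq:T}
 T(u,v)=\tfrac12\bigl(|u+v|-|u-v|\bigr)=\relu(u+v)-\relu(u-v)-v.
\end{equation}
This function is odd in each argument. It equals $\sgn(u)v$ if
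$|u|\ge|v|$ and $\pm u$ otherwise, and it extends continuously by
$T(\pm\infty,v)=\pm v$. With $r$ such terms we use the slopes
\begin{equation}\label{eq:M}
 M_j=2^j(r+1)\quad(1\le j\le r),\qquad\text{so that}\quad
 M_j-\sum_{1\le i<j}M_i=2(r+1).
\end{equation}

Call a family of functions $g_\theta$, indexed by a metric space,
\emph{admissible} if for each $\theta$ and each $x$ outside a finite
union of hyperplanes depending on $\theta$, the sign of $g_{\theta'}(x)$
is nonzero and constant for $\theta'$ near $\theta$. For an admissible
family and masses $\mu_1,\ldots,\mu_k$, the map
\begin{equation}\label{eq:test}
 \theta\longmapsto\Bigl(\int\sgn g_\theta\,d\mu_i\Bigr)_{i=1}^k
\end{equation}
is continuous by dominated convergence, and its zeros are common
bisectors.

\begin{theorem}[A bound in every dimension]\label{thm:slabs}
Any $k$ masses in $\R^d$ are bisected by a network of width $w(k,d)$.

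Let $1\le p\le d$. If any $p+1$ or fewer observations of a sample with
$k$ even classes are affinely independent, the sample has a strict
bisector of width $w(k,p)$.
\end{theorem}

\begin{proof}
Put $r=\lfloor k/(d+1)\rfloor$. Let $\Sigma$ be the sphere of tuples
$\theta=(L_0,\ldots,L_r)$ of affine functions with $\sum\|L_i\|^2=1$,
where $L_0$ is required to be constant if $d+1$ divides $k$. In both
cases $\dim\Sigma\ge k$. Fix a linear function $t$ of norm one and an
increasing homeomorphism $\varphi:[0,1]\to[-\infty,\infty]$. Set
\[
 \tau_i=\varphi\Bigl(\sum_{l<i}\|L_l\|^2\Bigr)\quad(0\le i\le r+1),
 \qquad v_j=\tfrac12(L_j-L_{j-1}),
\]
\begin{equation}\label{eq:slab}
 g_\theta=L_0+\sum_{j=1}^r\bigl[v_j+T(M_j(t-\tau_j),v_j)\bigr].
\end{equation}
For fixed $x$ this is continuous and odd in $\theta$.

Each bracket needs at most two units. For finite $\tau_j$ this is
\eqref{eq:T}, and otherwise the bracket is $0$ or
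$\relu(2v_j)-\relu(-2v_j)$. A constant $L_0$ needs no unit. Any other
$L_0$ agrees on the supports with $\relu(L_0+C)-C$ for large $C$. So
$g_\theta$ agrees on the supports with a network of width $w(k,d)$.

To check admissibility, let $\tau_i<t(x)<\tau_{i+1}$. Then $L_i\ne0$.
Let $J$ be the set of $j$ with $M_j|t(x)-\tau_j|<|v_j(x)|$. If $J$ is
empty, $g_\theta(x)=L_i(x)$. Otherwise $g_\theta(x)$ is the value at $x$
of one of the affine functions
\[
 L_0+\sum_{j\notin J}(v_j\pm v_j)
    +\sum_{j\in J}\bigl(v_j\pm M_j(t-\tau_j)\bigr).
\]
By \eqref{eq:M} and $\|v_j\|\le1$, their gradients have norm at least
$2(r+1)-(1+2r)>0$. Thus the zeros of $g_\theta$ lie in finitely many
hyperplanes. The Borsuk--Ulam theorem gives a zero of~\eqref{eq:test}.

For the finite statement, a generic projection to $\R^p$ preserves the
hypothesis, so assume $p=d$. Choose $t$ injective on the sample. Let
$h_\theta$ equal $L_i$ on the slab $\tau_i<t<\tau_{i+1}$ and zero on the
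walls. This family is also odd and admissible. Apply the Borsuk--Ulam
theorem and Lemma~\ref{lem:round} to balls of radius $\delta$ about the
observations. Each $x$ receives, from its replacement point, a slab
index $i(x)$ and a sign $\sigma(x)$. These signs halve every class.

Take a sequence $\delta\to0$ along which all indices and signs are
constant and $L_i/\|L_i\|$ converges to some $\bar L_i\ne0$ for every
occupied slab. Then $i(x)$ is nondecreasing in $t(x)$, and
$\sigma(x)\bar L_{i(x)}(x)\ge0$. The observations at which $\bar L_i$
vanishes number at most $d$ and are affinely independent. If there are
any, add to $\bar L_i$ a small positive multiple of an affine function
equal to $\sigma$ on them. All the inequalities become strict, and a
constant $\bar L_0$ is unchanged. Put $\bar L_i=0$ for unoccupied slabs.
By monotonicity we can choose finite $\tau_1\le\cdots\le\tau_r$ that
place each $x$ in the open slab $i(x)$. With these data and sufficiently
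large slopes in place of the $M_j$, formula~\eqref{eq:slab} takes the
value $\bar L_{i(x)}(x)$ at every observation $x$.
\end{proof}

This proves \eqref{eq:all}. The case $p=1$ is the finite part of
Theorem~\ref{thm:musin}. For planar samples with no three points on a
line, the width already drops from $k$ to about $2k/3$.

\subsection{Walls with free directions}

In \eqref{eq:slab} the walls have a prescribed direction, so about half
of the parameters are unused. We now release them. For the rest of this
section let $r\ge1$, $s=r+1$ and $m=2r+1$.

Let $V$ be a nonzero linear space of affine functions on $\R^d$. Write
$S(\cdot)$ for the unit sphere and put
\[
 Y=S(V)^r\times S(V^{r+1}),\qquad
 \theta=(u_1,\ldots,u_r;\,v_0,\ldots,v_r)\in Y.
\]
The group $A=\{\pm1\}^s$, with elements
$(\varepsilon_0,\ldots,\varepsilon_r)$, acts freely on $Y$ by
\[
 u_j\mapsto\varepsilon_ju_j,\qquad v_0\mapsto\varepsilon_0v_0,\qquad
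 v_j\mapsto\varepsilon_0\varepsilon_jv_j\qquad(1\le j\le r).
\]
Denote the characters $\varepsilon_0$ and $\varepsilon_j$ by $\zeta$ and
$\alpha_j$, and consider the real representation
\[
 U_k=\zeta^{\oplus k}\oplus\bigoplus_j\alpha_j
      \oplus\bigoplus_{i<j}\alpha_i\alpha_j .
\]

\begin{lemma}[Reduction to a product of spheres]\label{lem:reduction}
If every continuous equivariant map $Y\to U_k$ has a zero, then
$K(m,d)\ge k$.
\end{lemma}

\begin{proof}
Given $k$ masses, define
\begin{equation}\label{eq:free}
 g_\theta=v_0+\sum_{j=1}^rT(M_ju_j,v_j).
\end{equation}
The action multiplies $g_\theta$ by $\varepsilon_0$. By \eqref{eq:T},
$g_\theta$ consists of $2r$ units and one affine function, so it agrees
on the supports with a network of width $m$.

Let $Z\subset Y$ be the closed invariant set on which $v_0,\ldots,v_r$
are pairwise orthogonal. At every point, $g_\theta$ agrees with one of
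the finitely many affine functions $v_0+\sum_j\pm\ell_j$, where
$\ell_j\in\{v_j,M_ju_j\}$. If some $M_ju_j$ occurs, this function has
norm at least $2(r+1)-(r+1)>0$ by~\eqref{eq:M}. If none occurs and
$\theta\in Z$, it has norm one. Hence the family is admissible on $Z$.

Extend the map \eqref{eq:test} from $Z$ to $Y$ by Tietze's theorem, and
average over $A$ to obtain an equivariant extension
$Y\to\zeta^{\oplus k}$. Adjoin the inner products
$\langle v_0,v_j\rangle$ and $\langle v_i,v_j\rangle$, $1\le i<j$, which
transform by $\alpha_j$ and $\alpha_i\alpha_j$. A zero of the resulting
map to $U_k$ lies in $Z$ and gives a common bisector.
\end{proof}

\begin{theorem}[Dimensions above a power of two]\label{thm:mod2}
Let $Q$ be the power of two with $Q\le d<2Q$. For odd $m$ with
$3\le m\le4(d-Q)+3$,
\[
 K(m,d)\ge d+(m-1)Q.
\]
\end{theorem}

\begin{proof}
Let $V$ consist of all affine functions, and put $N=d+1$. Then $Y/A$ is
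the projective bundle of
$\gamma=(\R\oplus\gamma_1\oplus\cdots\oplus\gamma_r)^{\oplus N}$ over
$(\R P^d)^r$, where the $\gamma_j$ are the tautological line bundles.
The base has cohomology $\mathbb F_2[x_1,\ldots,x_r]/(x_1^N,\ldots,x_r^N)$,
where $x_j=w_1(\alpha_j)$. The tautological class of the projective
bundle is $z=w_1(\zeta)$. The top Stiefel--Whitney class of the bundle
associated with $U_k$ is $z^k\Delta$, where
$\Delta=\prod_jx_j\prod_{i<j}(x_i+x_j)$.

Integration over the fibre sends $z^{sN-1+i}$ to the part of degree $i$
of $w(\gamma)^{-1}=\prod_j(1+x_j)^{2Q-N}$. Here we used
$(1+x_j)^{2Q}=1$. For
\[
 k=sN-1+r(2Q-N)=d+(m-1)Q,
\]
it therefore sends $z^k\Delta$ to $\Delta\prod_jx_j^{2Q-N}$. The
lexicographically leading monomial of this polynomial is
$\prod_jx_j^{2Q-N+r+1-j}$. Its exponents are at most $2Q-N+r\le d$,
since $r\le2(d-Q)+1$. So $z^k\Delta\ne0$, and
Lemma~\ref{lem:reduction} applies.
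\end{proof}

For instance, three units bisect any six planar masses. If $d/Q\to1$,
then $K(m,d)\sim md$ uniformly over the widths in the theorem. For $d$
close to $2Q$, however, the bound is no better than
Theorem~\ref{thm:slabs}.

\subsection{The sharp leading term in every dimension}

\begin{theorem}[Odd widths]\label{thm:main}
For $m=2s-1\ge3$ and every $d\ge1$,
\[
 m(d+1)-12s^22^s\log_2(2d)\le K(m,d)\le m(d+1).
\]
\end{theorem}

The preceding calculation loses whenever a binomial coefficient is even.
We repeat it in a ring where $2$ is a nonzero element of order $2^s-1$
in the Euler classes. Each factor of two then costs a bounded number of
dimensions, and the relevant coefficients have only logarithmically many
such factors. We need two published results.

\smallskip\noindent\textbf{(a)} (See \cite[Section~5]{HKR}.)
Morava $E$-theory of height $s$ at the prime $2$ is an even periodic,
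complex oriented cohomology theory. Its ring $E^0$ is a power series
ring in $s-1$ variables over the Witt vectors of
$\overline{\mathbb F}_2$. Its formal group law $F$ is the universal
deformation of a law of height $s$. In particular
$[2](X)=F(X,X)$ is a unit times a monic polynomial $G(X)$ of degree
$2^s$. Each complex character $\chi$ of $A$ has an Euler class
$x_\chi\in\Lambda:=E^0(BA)$, and $x_{\chi\chi'}=F(x_\chi,x_{\chi'})$.
The group $E^1(BA)$ vanishes. Writing now $z=x_\zeta$ and
$x_j=x_{\alpha_j}$, we have
\[
 \Lambda=E^0[z,x_1,\ldots,x_r]/\bigl(G(z),G(x_1),\ldots,G(x_r)\bigr).
\]

\noindent\textbf{(b)} (Drinfeld \cite[Proposition~4.3]{Drinfeld};
see also \cite{Strickland}.)
Let $\mathfrak p\subset\Lambda$ be generated by the coefficients of
$G(X)-\prod_\chi(X-x_\chi)$, the product being over all characters. The
ring of level structures $R=\Lambda/\mathfrak p$ is a complete regular
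local ring, finite and flat over $E^0$, with regular system of
parameters $z,x_1,\ldots,x_r$.

\smallskip
Let $\mathfrak m$ be the maximal ideal of $R$, and let $D\in\Lambda$ be
the product of the $x_\chi$ over all nontrivial $\chi$. Modulo
$\mathfrak m^2$, the classes $x_\chi$ are the $2^s$ distinct sums of
subsets of the parameters. We also use that $F(X,X')-X$ is a unit
multiple of $X'$.

\begin{lemma}\label{lem:D}
In $R$ the element $D$ is a unit multiple of $2$. In $\Lambda$ we have
$D\mathfrak p=0$.
\end{lemma}

\begin{proof}
Over $R$, the series $[2](X)=2X+\cdots$ is a unit times
$\prod_\chi(X-x_\chi)$. Comparing linear terms gives the first assertion.

Over $\Lambda$, the polynomial $G(X)-\prod_\chi(X-x_\chi)$ has degree
less than $2^s$ and vanishes at every $x_\chi$. By Cramer's rule the
Vandermonde determinant of the $x_\chi$ annihilates its coefficients.
Since $x_\chi-x_{\chi'}$ is a unit multiple of $x_{\chi\chi'}$, a power
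of $D$ annihilates $\mathfrak p$. Thus $D\mathfrak p$ consists of
nilpotent elements. Now $G$ has $2^s$ distinct roots in the domain
$R\supset E^0$, and $\Lambda$ is free over $E^0$. So $\Lambda$ embeds in
$\Lambda\otimes_{E^0}\operatorname{Frac}R$, a product of fields, and has
no nonzero nilpotents.
\end{proof}

Suppose that $\dim V=2n$, and identify $V$ with $\mathbb C^n$. Then
$Y=\prod_{j=0}^rS(V_j)$ for the complex representations
$V_0=(\zeta\oplus\zeta\alpha_1\oplus\cdots\oplus\zeta\alpha_r)^{\oplus n}$
and $V_j=\alpha_j^{\oplus n}$. Their Euler classes are
\[
 e_0=\Bigl(z\prod_{j=1}^rF(z,x_j)\Bigr)^n,\qquad e_j=x_j^n\quad(1\le j\le r).
\]
The ideal $I=(e_0,\ldots,e_r)R$ has radical $\mathfrak m$. As $R$ is
regular of dimension $s$, these $s$ classes form a regular sequence
in $R$.

\begin{lemma}[Classes that vanish on $Y$]\label{lem:kernel}
If $a\in\Lambda$ restricts to zero in $E^0(EA\times_AY)$, then
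$2^{s-1}a\in I$.
\end{lemma}

\begin{proof}
Smash together the stable cofibre sequences
$\Sigma^{-1}S^{V_j}\to S(V_j)_+\to S^0$. This gives a finite filtration
of the spectrum $Y_+$ whose $i$th layer, $0\le i\le s$, is the wedge over
$|J|=i$ of the spheres $\Sigma^{-i}\bigwedge_{j\in J}S^{V_j}$. Borel
$E$-cohomology gives a spectral sequence of $\Lambda$-modules. By the
Thom isomorphism its first page is, up to periodicity, the Koszul
complex of $e_0,\ldots,e_r$ over $\Lambda$. Write $H_i$ for the homology
of this complex. The edge map
\[
 H_0=\Lambda/(e_0,\ldots,e_r)\longrightarrow E^0(EA\times_AY)
\]
is induced by restriction. Its kernel is filtered by the images of the
differentials of lengths $2,\ldots,s$, which are subquotients of
$H_2,\ldots,H_s$.

By Lemma~\ref{lem:D}, multiplication by $D$ on $\Lambda$ factors through
$\Lambda$-linear maps $\Lambda\to R\to\Lambda$. The Koszul complex over
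$R$ has no homology in positive degrees, so $DH_i=0$ for $i>0$. Hence
$D^{s-1}a\in(e_0,\ldots,e_r)\Lambda$. Pass to $R$, where $D$ is a unit
multiple of $2$.
\end{proof}

\begin{lemma}[A class that survives]\label{lem:algebra}
Let $b=2^\lambda$ divide $n\ge1$, and suppose that
$b\ge2^s(s+r\log_2n)$. Put $\kappa=mn-sb$. Then $2^sz^\kappa\notin I$.
\end{lemma}

\begin{proof}
\emph{Passing to a monomial ideal.}
The element $\xi_j=F(z,x_j)-z$ is a unit multiple of $x_j$. So
$z,\xi_1,\ldots,\xi_r$ is a regular system of parameters, and $I$ is
generated by the $\xi_j^n$ and $z^n\prod_j(z+\xi_j)^n$. Put $q=n-1$ and
\[
 \psi_j=\sum_{i=0}^q(-1)^{q-i}\binom{2q-i}{q}\xi_j^{q-i}z^i .
\]
This is $z^q$ times the truncated binomial series of $(1+\xi_j/z)^{-n}$.
Therefore $(z+\xi_j)^n\psi_j\equiv z^{2n-1}$ modulo $\xi_j^n$. If
$2^sz^\kappa\in I$, multiplication by $\psi_1\cdots\psi_r$ gives
\begin{equation}\label{eq:member}
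 2^sz^\kappa\psi_1\cdots\psi_r\in
 I':=(\xi_1^n,\ldots,\xi_r^n,z^{mn-r}).
\end{equation}

\emph{Initial forms.}
Fix representatives of $R/\mathfrak m$, including $0$. Since $R$ is
complete and regular, each element has a unique expansion as a power
series in $z,\xi_1,\ldots,\xi_r$ with these representatives as
coefficients. The expansion of an element of a monomial ideal involves
only monomials of that ideal. Indeed, write it as a combination of such
monomials, and repeatedly replace each coefficient by its representative
plus a combination of the parameters.

Give each $\xi_j$ weight $1$ and give $z$ weight $1+\eta$, where
$\eta=2^s/b<1$. Filter $R$ by the ideals generated by all monomials of
at least a given weight. By the preceding paragraph, the associated
graded ring is the polynomial ring $(R/\mathfrak m)[z,\xi_1,\ldots,\xi_r]$.
Thus weights add and initial forms multiply. Also, the initial form of a
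nonzero element of $I'$ involves only monomials of $I'$.

The $2^s-2$ factors of $D$ other than $z$ have weight $1$, since some
$\xi_j$ occurs in their linear parts. By Lemma~\ref{lem:D} the weight of
$2$ is
\[
 \omega=2^s-1+\eta,\qquad 2^{s-1}<\omega<2^s .
\]
Odd integers are units and have weight zero.

\emph{The initial form of $\psi_j$.}
Let $\beta(i)$ be the number of ones in the binary expansion of $i$. By
Legendre's formula, the exponent of $2$ in $\binom{2q-i}{q}$ is
\[
 \nu_i=\beta(q)+\beta(q-i)-\beta(2q-i)\ge\beta(q)-\beta(i).
\]
The inequality holds because $2q-i=2(q-i)+i$ and $\beta$ is subadditive.
It is an equality for $i=b-1$, since $b$ then divides $q-i=n-b$. The
$i$th term of $\psi_j$ therefore has weight at least
\[
 q+\omega\beta(q)+\bigl(\eta i-\omega\beta(i)\bigr),
\]
with equality at $i=b-1$. Among the $i$ with $\beta(i)=l$, the last
bracket is smallest only at $i=2^l-1$. Passing from $l$ to $l+1$ changes
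this minimum by $\eta2^l-\omega=2^{s+l-\lambda}-\omega$, which is
negative for $l<\lambda$ and positive for $l\ge\lambda$. Hence $i=b-1$
gives the unique term of least weight. Put $\nu=\nu_{b-1}$, and note
that $\nu\le\beta(q)\le\log_2n$.

\emph{Conclusion.}
Since $\kappa+r(b-1)=mn-r-b$, the element in \eqref{eq:member} has
initial form
\[
 \ini(2)^{s+r\nu}\,z^{mn-r-b}\prod_{j=1}^r\xi_j^{n-b}.
\]
The polynomial $\ini(2)^{s+r\nu}$ is nonzero and has degree at most
$\omega(s+r\nu)<b$. So no monomial of the initial form belongs to $I'$.
This contradicts~\eqref{eq:member}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Proposition~\ref{prop:count}. Let $b$ be the least
power of two with $b\ge s2^s\log_2(2d)$. Let $n$ be the largest multiple
of $b$ with $2n\le d+1$, and put $\kappa=mn-sb$. Since $2n>d+1-2b$ and
$m+s<3s$,
\[
 2\kappa>m(d+1)-6sb>m(d+1)-12s^22^s\log_2(2d).
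\]
If $n=0$, the asserted bound is negative. Otherwise $\kappa>0$ and
$n\le d$, so Lemma~\ref{lem:algebra} applies.

Choose $V$ of dimension $2n$, and suppose that some equivariant map
$Y\to U_{2\kappa}$ has no zero. The target embeds in the complex
representation
$\zeta^{\oplus\kappa}\oplus\bigoplus_j\alpha_j\oplus\bigoplus_{i<j}\alpha_i\alpha_j$.
The Euler class of this representation,
\[
 z^\kappa\prod_jx_{\alpha_j}\prod_{i<j}x_{\alpha_i\alpha_j},
\]
then restricts to zero on $EA\times_AY$. The characters $\alpha_j$ and
$\alpha_i\alpha_j$ are distinct and nontrivial, so this class divides
$z^\kappa D$. Lemmas~\ref{lem:kernel} and~\ref{lem:D} give
$2^sz^\kappa\in I$, contrary to Lemma~\ref{lem:algebra}. By
Lemma~\ref{lem:reduction}, $K(m,d)\ge2\kappa$.
\end{proof}

Boundedness of the supports was used only to represent one affine
function $\ell$ by a single unit. Since $\ell=\relu(\ell)-\relu(-\ell)$,
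all three existence theorems hold for unbounded supports with at most
one additional unit.

\section{Consequences and future work}\label{sec:further}

\subsection{Optimal widths and balanced trees}

\begin{corollary}[The optimal width]\label{cor:width}
\leavevmode
\begin{enumerate}
\item For all sufficiently large $d$ and all $1\le k\le d\log_2d$,
\[
 \frac{k}{d+1}\le W(k,d)<\frac{k}{d+1}+3.
\]
\item Let $r\ge1$ be an integer. If $d\to\infty$ and
$k/d\to\rho\in(2r,2r+1)$, then $W(k,d)=2r+1$ for all large $d$.
\item We have $K(2,d)=d+1$, and $W(k,d)=3$ whenever
$d+2\le k\le3(d+1)-192\log_2(2d)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first assertion take the least odd $m\ge k/(d+1)+1$. Then
$s\le\frac12\log_2d+2$, and the error term in Theorem~\ref{thm:main} is
$O(\sqrt d\,\log^3d)$. For large $d$ it is at most $d+1$, so
$K(m,d)\ge(m-1)(d+1)\ge k$. The lower bound is
Proposition~\ref{prop:count}. The second assertion follows from the same
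proposition at width $2r$ and Theorem~\ref{thm:main} at width $2r+1$.

Theorem~\ref{thm:slabs} gives $K(2,d)\ge d+1$. For the converse, we
claim that a network of width two has a convex positive or negative
region. If $a_1a_2\ge0$, the network is convex or concave. Otherwise,
up to sign, it is $c+\relu(\ell_1)-\relu(\ell_2)$ with $c\le0$, whose
positive region is the convex set $\{\ell_1>\relu(\ell_2)-c\}$. Now use
the example of \cite[Claim~4.2]{BlagojevicSoberon}: take masses on small
balls about the vertices and the barycentre of a simplex. A convex set
meeting all $d+1$ outer balls contains the central ball, so no network
of width two bisects these $d+2$ masses. Theorem~\ref{thm:main} with
$s=2$ completes the proof.
\end{proof}

The cuts can be iterated as in~\cite{Musin}. The restriction of a mass
to either side of a bisector is again a mass. Hence any $k$ masses admit
a complete tree of any depth $H$, with cuts of width $W(k,d)$, in which
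each leaf carries the fraction $2^{-H}$ of each mass. Suppose next that
the class sizes of a sample are divisible by $2^H$. The hypothesis of
Theorem~\ref{thm:slabs} passes to subsamples, so there is a tree of
strict bisections of width $w(k,p)$. For a generic sample, width
$W(k,d)$ suffices: apply Proposition~\ref{prop:generic} to each of the
finitely many subsamples with nonempty even classes.

The saving is in the number of units. Our cuts have full weight vectors
in place of the single shared projection of~\cite{Musin}, and the proofs
give no efficient procedure for finding them.

\subsection{Questions for further work}

\paragraph{Many classes in a fixed dimension.}
For fixed $d\ge2$ and $k\to\infty$, we know $W(k,d)$ only within the
factor two in~\eqref{eq:all}. The orthogonality condition in
Lemma~\ref{lem:reduction} allows at most $d+1$ nonzero vectors $v_j$, so
closing this gap will need another way to prevent a network from
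vanishing on an open set.

\paragraph{Even widths.}
For fixed even $m\ge4$, our bounds place $K(m,d)$ between
$(m-1)d-O(\log d)$ and $m(d+1)$. The equality $K(2,d)=d+1$ shows that
the lower value is correct at width two. Does $K(m,d)/d$ tend to $m-1$
for every even $m$?

\end{document}
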